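\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\newtheorem{question}{Question}
\newtheorem*{mainq}{Main Question}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}[2]{\bigl\||#1|-|#2|\bigr\|}
\newcommand{\ov}[2]{\bigl\||#1|\wedge|#2|\bigr\|}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Stable phase retrieval in arbitrary Banach lattices]{Copies of $C[1,\omega^\alpha]$ doing stable phase retrieval in arbitrary Banach lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Garc\'ia-S\'anchez and de Hevia showed that, for $2<\alpha<\omega$, a real $C(K)$-space containing $C[1,\omega^\alpha]$ isometrically also contains an isometric copy doing stable phase retrieval (SPR). We prove this for every real or complex Banach lattice, with an absolute constant. Moreover, every embedding of $C[1,\omega^\alpha]$ into a Banach lattice with distortion less than $2\alpha-3$ does SPR on an isometric copy of its domain, and this bound is optimal. We also obtain versions for infinite ordinals.
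\end{abstract}

\maketitle

\section{Introduction}

Detectors in crystallography and optics record the modulus of a signal and lose its phase. Phase retrieval asks when the signal can be reconstructed from such data up to a unimodular factor, and stable phase retrieval asks that the reconstruction be Lipschitz. Freeman, Oikhberg, Pineau and Taylor \cite{FOPT} developed these questions for subspaces of general Banach lattices.

For $C(K)$-spaces, the existence of subspaces doing stable phase retrieval has been tied to the topology of $K$ in \cite{FOPT,GH,GHT}. Our purpose is to show that the main theorem of \cite{GH} does not depend on the ambient lattice being a $C(K)$-space. A hypothesis on the Banach space structure alone suffices, and it tolerates an amount of distortion which can be computed exactly.

\subsection{Motivation and preliminary results}
Scalars are real or complex unless specified. An \emph{embedding} is a linear isomorphism $J$ onto a subspace, its \emph{distortion} is $\|J\|\|J^{-1}\|$, and an \emph{isometry} is a norm-preserving embedding. In any normed space we write $d(x,y)=\min_{|\lambda|=1}\|x-\lambda y\|$.

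\begin{defi}[\cite{FOPT}]
A subspace $E$ of a Banach lattice does \emph{$C$-stable phase retrieval} ($C$-SPR) if $d(x,y)\le C\md xy$ for all $x,y\in E$. It does \emph{SPR} if this holds for some $C$. An embedding does ($C$-)SPR if its range does.
\end{defi}

We use two known facts about the number
\[
c(E)=\inf\bigl\{\ov xy:x,y\in E,\ \|x\|=\|y\|=1\bigr\}.
\]
If $c(E)=0$, then $E$ fails SPR. If the scalars are real and $c(E)>1/C$, then $E$ does $C$-SPR. See \cite[Theorem 3.4]{FOPT}, \cite[Proposition 2.5]{CGH} and, for the constant, which is due to Bilokopytov, \cite[Theorem 1.4]{GH}.

Let $K^{(\alpha)}$ denote the $\alpha$-th Cantor--Bendixson derivative of a compact Hausdorff space $K$. Our starting point is the following result of Garc\'ia-S\'anchez and de Hevia.

\begin{theorem}[{\cite[Theorem 4.5]{GH}}]\label{thm:GH}
If $3\le\alpha<\omega$ and $K^{(\alpha)}\ne\varnothing$, then some isometry of the real space $C[1,\omega^\alpha]$ into $C(K)$ does SPR.
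\end{theorem}

Their proof gives the constant $6(\alpha+1)$, and they ask for one independent of $\alpha$ \cite[Question 2]{GH}. They also show that the statement fails for $\alpha=1,2$. Together with Taylor \cite{GHT}, they treated complex scalars and all countable $\alpha$ under the stronger hypothesis $K^{(\alpha\oplus\alpha)}\neq\varnothing$, where $\oplus$ is the natural sum. In that setting their real constant is $3$.

For countable $\alpha$, we have $K^{(\alpha)}\ne\varnothing$ exactly when $C(K)$ contains $C[1,\omega^\alpha]$ isometrically (see \cite{RS} and \cite[Theorem 2.1, Proposition 3.5]{GH}). In this form the hypothesis of Theorem \ref{thm:GH} makes sense for any lattice.

\begin{mainq}
Suppose that a Banach lattice $X$ has a subspace isometric to $C[1,\omega^\alpha]$. Must it have one that does SPR? What remains true if the given copy is only isomorphic?
\end{mainq}

The given copy need not have any relation to the order of $X$, and one cannot reduce to sublattices. Avil\'es, Mart\'inez-Cervantes, Rueda Zoca and Tradacete \cite{AMRT}, improving on \cite{LR,Gh}, proved that a Banach lattice containing $C[0,1]$ linearly contains it as a sublattice. However, their results also show that this fails for $C(L)$ whenever $L$ is countably infinite.

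The \emph{rank} of a point $t$ of a countable compact space $L$ is the largest $\beta$ with $t\in L^{(\beta)}$, and the rank of $L$ is the largest rank of its points. By the Mazurkiewicz--Sierpi\'nski theorem \cite{Sem}, $L$ is determined up to homeomorphism by its rank $\alpha$ and the finite number $|L^{(\alpha)}|$. In particular, $L\sqcup M$ is homeomorphic to $L$ if $M$ is a countable compact space of smaller rank.

\begin{defi}
A compact metric space is \emph{admissible} if it is uncountable, or if it is countable and its rank $\alpha$ satisfies $\omega^\xi\cdot2<\alpha<\omega^{\xi+1}$ for some $\xi\geq 0$.
\end{defi}

For finite $\alpha$, the interval $[1,\omega^\alpha]$ is admissible exactly when $\alpha\ge3$.

\subsection{Summary of the results}
Section \ref{sec:obs} shows that isometries of a complex $C(L)$ into a Banach lattice preserve SPR subspaces, and that this is false over the reals. Section \ref{sec:trees} gives a substitute for both fields and any distortion: a tree of positive functionals, each of which almost ignores everything outside one branch. In Section \ref{sec:main} we prove the following for an arbitrary real or complex Banach lattice $X$.
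\begin{itemize}
\item If $L$ is admissible, every isometric copy of $C(L)$ in $X$ contains an isometric copy of $C(L)$ doing SPR with an absolute constant (Theorem \ref{thm:A}). This contains Theorem \ref{thm:GH} and answers \cite[Question 2]{GH}.
\item Let $2\le n<\omega$. An embedding of $C[1,\omega^n]$ into $X$ does SPR on an isometric copy of its domain if its distortion is less than $2n-3$, and on an isomorphic copy if its distortion is less than $2n-1$ (Theorem \ref{thm:B}).
\item Let $1\le\alpha<\omega_1$. Every embedding of $C[1,\omega^{\alpha\cdot\omega}]$ into $X$, of any distortion, does SPR on an isometric copy of $C[1,\omega^\alpha]$ (Theorem \ref{thm:C}).
\end{itemize}
The class of admissible spaces, the numbers $2n-3$ and $2n-1$, and the exponent $\alpha\cdot\omega$ are optimal (Proposition \ref{prop:sharp}). We have not tried to optimize the SPR constants.

\section{Some observations on the Main Question}\label{sec:obs}

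\subsection{Two ways of verifying SPR}
Put $\Theta=\{\pm1\}$ for real scalars and $\Theta=\{\pm1,\pm i\}$ for complex scalars. The operator $Q$ below is a form of the two-point construction of \cite{FOPT} and \cite[Lemma 2.6]{GHT}.

\begin{lemma}\label{lem:Q}
Let $M$ be compact and $x,y\in C(M)$. Then
\begin{equation}\label{eq:lift}
d(x,y)\max\{\|x\|,\|y\|\}\le2\sup_{s,t\in M}\bigl|x(t)\overline{x(s)}-y(t)\overline{y(s)}\bigr|.
\end{equation}
The isometry $Q:C(M)\to C(M\times M\times\Theta)$ given by $Qx(t,s,\zeta)=\frac12(x(t)+\zeta x(s))$ satisfies $d(x,y)\le12\md{Qx}{Qy}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the supremum and assume $a=\|x\|\ge\|y\|$. After rotating $x$ and $y$, there is $s$ with $x(s)=a$ and $y(s)=b\in[0,a]$. Then $a(a-b)\le a^2-b^2\le\Gamma$, so
\[
a|x(t)-y(t)|\le|ax(t)-by(t)|+(a-b)|y(t)|\le2\Gamma.
\]
Next, $x(t)\overline{x(s)}=\sum_{\zeta}\zeta|Qx(t,s,\zeta)|^2$, and $\sum_\zeta|Qx(t,s,\zeta)|\le3a$ by the Cauchy--Schwarz inequality. The same holds for $y$. Hence $\Gamma\le6a\md{Qx}{Qy}$.
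\end{proof}

The next lemma removes additive errors. It is the reduction to orthogonal pairs from \cite[Section 3.2]{FOPT}, and we include the proof.

\begin{lemma}\label{lem:error}
Let $A$ be a linear map from a normed space into a Banach lattice. If $d(f,g)\le C\md{Af}{Ag}+\frac12$ whenever $\max\{\|f\|,\|g\|\}=1$, then $d(f,g)\le5C\md{Af}{Ag}$ for all $f,g$.
\end{lemma}

\begin{proof}
Assume $d(f,g)>0$. John's theorem gives a Euclidean norm on $\spn\{f,g\}$ with $\|\cdot\|\le\|\cdot\|_2\le\sqrt2\|\cdot\|$. Rotate $g$ so that $\langle f,g\rangle\ge0$, and write $f=p+q$, $g=p-q$. Then $\langle p,q\rangle$ is real and $s=\|q\|_2/\|p\|_2\in(0,1]$. The vectors $f'=sp+q$ and $g'=sp-q$ are orthogonal, and $f'-g'=f-g$.

For scalars $a,b$, not both zero,
\[
\bigl||sa+b|-|sa-b|\bigr|=\frac{4|\operatorname{Re}a\bar b|}{|a+b/s|+|a-b/s|}
\]
is nondecreasing in $s>0$, since the denominator is an even convex function of $1/s$. By the lattice functional calculus, $\md{Af'}{Ag'}\le\md{Af}{Ag}$. With $N=\|f-g\|_2$, orthogonality gives $\|f'\|,\|g'\|\le N$ and
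\[
N/\sqrt2\le d(f',g')\le C\md{Af}{Ag}+N/2.
\]
Since $d(f,g)\le N$, the result follows.
\end{proof}

\subsection{Isometries into a lattice}
From now on $L$ is a compact metric space. Embeddings $J:C(L)\to X$ are normalized so that $\|f\|\le\|Jf\|\le D\|f\|$, where $D$ is the distortion. Passing to a closed sublattice, we always assume that $X$ is separable.

For a positive $\psi\in B_{X^*}$, Kakutani's representation \cite{MN} provides a finite measure $\mu$ and a modulus-preserving operator $\iota_\psi:X\to L_1(\mu)$ with $\int\iota_\psi x=\psi(x)$. We say that $\psi$ \emph{dominates} $t\in L$ if
\[
|f(t)|\le\psi(|Jf|)\qquad(f\in C(L)).
\]
Every $t$ is dominated by the modulus of a Hahn--Banach extension of $Jf\mapsto f(t)$. If $\psi$ dominates $t$, the Hahn--Banach theorem in $L_1(\mu)$ gives $h\in L_\infty(\mu)$ with $|h|\le1$ such that the operator $\Phi f=h\,\iota_\psi Jf$ satisfies
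\begin{equation}\label{eq:Phi}
\int\Phi f=f(t),\qquad|\Phi f|\le\iota_\psi|Jf|.
\end{equation}
When $J$ is an isometry, $\Phi$ is a contraction, and therefore
\begin{equation}\label{eq:pos}
\|u\|=u(t)=1\quad\Longrightarrow\quad\Phi u\ge0.
\end{equation}

Recall Holszty\'nski's theorem \cite{H}: for an isometry $J:C(L)\to C(K)$ there are a closed set $K_0\subseteq K$ and a continuous surjection $p:K_0\to L$ such that $|Jf|=|f\circ p|$ on $K_0$ for all $f$. Over the complex field, the consequence that matters for SPR holds in every lattice. The argument is in the spirit of the theory of hermitian operators \cite{KW}.

\begin{prop}\label{prop:complex}
Let $J:C(L)\to X$ be an isometry. If the scalars are complex, or if $X$ is a $C(K)$-space, then $\md fg\le\md{Jf}{Jg}$ for all $f,g\in C(L)$.
\end{prop}

\begin{proof}
For $X=C(K)$, apply Holszty\'nski's theorem. In the complex case, fix $t\in L$ and $\Phi$ as in \eqref{eq:Phi}. Let $w$ be real with $w(t)=0$. By \eqref{eq:pos}, $\Phi(e^{isw})$ is real for every real $s$. Differentiating once and twice at $s=0$ shows that $i\Phi w$ and $\Phi(w^2)$ are real. The first conclusion also applies to $w^2$, so $\Phi(w^2)=0$.

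Such squares span the functions vanishing at $t$. Thus $\Phi f=f(t)\Phi1$, and $\int|\Phi f|=|f(t)|$ because $\Phi1\ge0$. It follows that
\[
\bigl||f(t)|-|g(t)|\bigr|=\Bigl|\int|h|\,\iota_\psi(|Jf|-|Jg|)\Bigr|\le\md{Jf}{Jg}.\qedhere
\]
\end{proof}

\begin{rem}
Real isometries can destroy SPR. The subspace $\{(a,b,\frac{a+b}2)\}$ of the real space $\ell_\infty^3$ has no pair of nonzero disjoint vectors, so it does SPR. Its image under the isometry $(a,b,c)\mapsto(\frac{a+b}2,\frac{a-b}2,c)$ onto $\ell_1^2\oplus_\infty\mathbb R$ contains $(1,0,1)$ and $(0,1,0)$.
\end{rem}

For real scalars we will use the following weaker information.

\begin{lemma}\label{lem:real}
Let $J$ be a real isometry, $\Phi$ as in \eqref{eq:Phi}, and $V$ a clopen neighborhood of $t$. Then $\Phi\chi_V\ge0$, and:
\begin{enumerate}[(i)]
\item $|\Phi w|\le2\|w\|\Phi\chi_V$ if $w$ is constant on $V$;
\item $\sum_i|\Phi\chi_{W_i}|\le\Phi\chi_V$ if $W_1,\dots,W_m$ are disjoint clopen subsets of $L\setminus V$.
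\end{enumerate}
\end{lemma}

\begin{proof}
If $v$ vanishes on $V$ and $\|v\|\le1$, then \eqref{eq:pos} applied to $\chi_V\pm v$ gives $|\Phi v|\le\Phi\chi_V$. For (i), write $w=w(t)\chi_V+w\chi_{L\setminus V}$. For (ii), take $v=\sum\pm\chi_{W_i}$ and maximize pointwise over the signs.
\end{proof}

\section{A reduction of the question to trees}\label{sec:trees}

\subsection{Tree models of $C(L)$}
A \emph{tree} is a countably infinite set $S$ with a root and a parent map $s\mapsto s^-$ whose iterates lead every node to the root. We write $s\preceq u$ if $s$ is $u$ or an ancestor of $u$. When convenient, we label the nodes $0,1,2,\dots$ so that $0$ is the root and $s^-<s$. The tree has \emph{height at most $\gamma$} if there is $\rho:S\to[0,\gamma]$ with $\rho(s)<\rho(s^-)$ for all $s\ne0$.

Let $Z_S\subseteq\ell_\infty(S)$ be the closed span of the indicators of the cones $\{u:u\succeq s\}$, $s\ne0$. For $x\in Z_S$ put $\partial x(s)=x(s)-x(s^-)$. The elements with $\partial x$ finitely supported are dense.

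Descriptions of $C(L)$ by trees are well known; see \cite[Section 3]{RS2}. In the next lemma we cut the tree into five layers, in the manner of \cite{BP} and \cite[Lemma 4.1]{GH}. The Cantor set is denoted by $\Delta$.

\begin{lemma}\label{lem:model}
Let $L$ be $\Delta$ or a countable admissible space of rank $\alpha$. There are a tree $S$ and an operator $R:C(L)\to Z_S$ with $\frac1{10}\|f\|\le\|Rf\|\le\|f\|$. In the countable case, $S$ has height at most $\gamma$ for some $\gamma$ with $\gamma\oplus\gamma=\gamma\cdot2<\alpha$.
\end{lemma}

\begin{proof}
For $\Delta=\{0,1\}^\N$, take as nodes the finitely supported sequences and an extra root. The parent map erases the last $1$, and sends the zero sequence to the root. The indicators of $\Delta$ and of the cylinders ending in $1$ span a dense subspace of $C(\Delta)$. Hence restriction, with value $0$ at the root, is an isometry into $Z_S$.

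Let $L$ be countable and $\omega^\xi\cdot2<\alpha<\omega^{\xi+1}$. Let $j\geq1$ be the largest integer with $\omega^\xi\cdot2j<\alpha$, and put $\gamma=\omega^\xi\cdot j$. Then $\gamma\oplus\gamma=\gamma\cdot2<\alpha\le\gamma\cdot4$.

Every open subset of $L$ can be partitioned into clopen sets, each having a unique point of maximal rank, which we call its top. Partition $L$ in this way, remove the top of each piece, partition what is left of that piece, and continue. The ranks of the tops decrease, so each $t\in L$ becomes the top of exactly one piece $N_t$. This makes $L$, with an extra root, a tree $S_0$ whose proper cones are the sets $N_t$. By the Stone--Weierstrass theorem, the functions $\chi_{N_t}$ span a dense subspace of $C(L)$. So $C(L)=Z_{S_0}$.

Write the rank of $t$ as $\gamma\cdot i(t)+\rho(t)$, with $0\le i(t)\le4$ and $\rho(t)<\gamma$. Form $S$ from $S_0$ by keeping the parent of $t$ if it is a point of $L$ with the same value of $i$, and attaching $t$ to the root otherwise. Then $S$ has height at most $\gamma$. Put $Rf(t)=\frac12(f(t)-f(t'))$, where $t'$ is the nearest $S_0$-ancestor of $t$ that is the root or has a different value of $i$. This contraction sends $\chi_{N_t}$ to half the indicator of a cone of $S$, so it maps into $Z_S$. Each value of $f$ is a sum of at most five values of $2Rf$.
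\end{proof}

As in \cite[Proposition 4.2]{GH}, we build isometries out of two disjointly supported parts. One part carries the norm and the other produces SPR.

\begin{prop}\label{prop:self}
For $L$ as in Lemma \ref{lem:model}, there is an isometry $T:C(L)\to C(L)$ with $d(f,g)\le120\md{Tf}{Tg}$ for all $f,g$.
\end{prop}

\begin{proof}
For $L=\Delta$, take $T=Q$, since $\Delta\times\Delta\times\Theta$ is homeomorphic to $\Delta$. Otherwise, identify each node of $S$ with the set of nodes $\preceq$ it. There are no infinite chains, so this makes $S$ a closed subset of $\{0,1\}^S$. Cones are clopen, whence $Z_S\subseteq C(S)$.

On the product of the cones of $s$ and $u$, the function $(s',u')\mapsto\rho(s')\oplus\rho(u')$ has a strict maximum at $(s,u)$. By induction, $(s,u)$ has rank at most $\rho(s)\oplus\rho(u)$. Thus $M=S\times S\times\Theta$ has rank less than $\alpha$, and $L\sqcup M$ is homeomorphic to $L$. Take $Tf=(f,QRf)\in C(L\sqcup M)$ and apply Lemma \ref{lem:Q}.
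\end{proof}

Inside a general lattice the two parts may interfere. To control this, we need freedom to move the first part.

\begin{lemma}\label{lem:split}
Let $L$ be $\Delta$, or let $L$ be countable of rank $\alpha$ and $\beta<\alpha$. There are disjoint clopen sets $H,L_1,L_2,\dots$, with $H$ homeomorphic to $\Delta$ or $H^{(\beta)}\ne\varnothing$ respectively, and a finite rank contraction $U_0$ on $C(L)$, with the following property. For each infinite $I\subseteq\N$ there is an isometry $U:C(L)\to C(L)$ such that, for all $f$, both $Uf$ and $U_0f$ vanish on $H$, and $Uf=U_0f$ outside $\bigcup_{i\in I}L_i$.
\end{lemma}

\begin{proof}
Write $L=N\times\{1,\dots,m\}$, where $N$ is the one-point compactification of $N_0\sqcup N_1\sqcup\cdots$. Here either all $N_i$ are $\Delta$, or $N_i=[1,\omega^{\alpha_i}]$ with $\beta\le\alpha_0\le\alpha_1\le\cdots$ and $\sup(\alpha_i+1)=\alpha$. Working in all copies of $N$ at once, we may assume $m=1$.

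Put $H=N_0$, $L_i=N_i$ and $U_0f=f(\infty)\chi_{L\setminus H}$. There is a homeomorphism $\theta$ of $\{\infty\}\cup\bigcup_{i\in I}N_i$ onto $N$ fixing $\infty$. Let $Uf$ equal $f\circ\theta$ on the domain of $\theta$, and $U_0f$ elsewhere.
\end{proof}

\subsection{Trees of functionals}
Fix an embedding $J:C(L)\to X$ of distortion $D$, with $L$ zero-dimensional, and a nonempty clopen set $H\subseteq L$. Let $\Omega$ be the set of triples $(t,\psi,\nu)$ such that $t\in H$, $\psi\in B_{X^*}$ is positive, $\nu$ is a probability measure on $L$, and
\begin{equation}\label{eq:Omega}
|f(t)|\le\psi(|Jf|)\le2D\Bigl(\int|f|^2\,d\nu\Bigr)^{1/2}\qquad(f\in C(L)).
\end{equation}
With the weak$^*$ topologies, $\Omega$ is compact and metrizable.

The projection $\pi:\Omega\to H$ is onto. Indeed, by the theorems of Grothendieck and Pietsch, every operator $A:C(L)\to L_1(\mu)$ satisfies $\|Af\|\le2\|A\|\|f\|_{L_2(\nu)}$ for some probability measure $\nu$ \cite[Theorem 3.5 and Corollary 2.15]{DJT}. It suffices to apply this to $\iota_\psi J$, where $\psi$ dominates $t$.

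Define decreasing closed sets $\Omega_\beta$ by $\Omega_0=\Omega$, intersections at limit ordinals, and
\[
\Omega_{\beta+1}=\{w\in\Omega_\beta:\pi(W\cap\Omega_\beta)\text{ is infinite for every neighborhood $W$ of }w\}.
\]

\begin{lemma}\label{lem:der}
For all ordinals $\beta,\gamma$:
\begin{enumerate}[(i)]
\item $H^{(\beta)}\subseteq\pi(\Omega_\beta)$;
\item if $W\subseteq\Omega$ is open and $M=\overline{\pi(W\cap\Omega_\beta)}$, then $\pi(W\cap\Omega_{\beta+\gamma})\subseteq M^{(\gamma)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on $\beta$. A point $t\in H^{(\beta+1)}$ is a limit of distinct points of $H^{(\beta)}$. Lift them to $\Omega_\beta$. Any cluster point of the lifts belongs to $\Omega_{\beta+1}$ and projects to $t$. Limit steps follow from compactness of $\pi^{-1}(t)$.

(ii) We use induction on $\gamma$, the limit steps being immediate. If $w\in W\cap\Omega_{\beta+\gamma+1}$, each neighborhood of $\pi(w)$ contains infinitely many points of $\pi(W\cap\Omega_{\beta+\gamma})\subseteq M^{(\gamma)}$.
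\end{proof}

The following gliding hump construction is our main tool.

\begin{prop}\label{prop:select}
Let $G$ be a tree. Assume that $H$ is perfect, or that $G$ has height at most $\beta$ and $H^{(\beta)}\ne\varnothing$. Let $L_1,L_2,\dots$ be disjoint, possibly empty, clopen subsets of $L\setminus H$, let $F\subseteq C(L)$ be finite-dimensional, and let $\eps>0$. There are an infinite set $I\subseteq\N$ and, for $r\in G$, clopen sets $V_r\subseteq H$, points $t_r\in V_r$ and positive $\psi_r\in B_{X^*}$ dominating $t_r$, such that:
\begin{enumerate}[(a)]
\item $V_{r'}\subseteq V_r$ if $r\preceq r'$, and $V_r\cap V_{r'}=\varnothing$ if $r,r'$ are incomparable;
\item $\psi_r(|Jf|)\le\eps\|f\|$ if $f$ vanishes outside
\[
B_r=\bigcup_{i\in I}L_i\cup\bigcup_{q\not\preceq r}V_q;
\]
\item $|(\psi_{r'}-\psi_r)(|Ju|\wedge|Jv|)|\le\eps$ if $r\preceq r'$ and $u,v$ lie in the unit ball of $F+\spn\{\chi_{V_q}:q\preceq r\}$.
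\end{enumerate}
\end{prop}

\begin{proof}
If $H$ is perfect, the sets $\Omega_\beta$ stabilize at a nonempty set, and we let $\Omega(r)$ be this set for every $r$. Otherwise put $\Omega(r)=\Omega_{\rho(r)}$, where $\rho$ witnesses the height of $G$. In both cases $\Omega(0)\ne\varnothing$, and each neighborhood of a point of $\Omega(r^-)$ meets $\Omega(r)$ in a set with infinite projection.

Label $G$ by $0,1,2,\dots$. Choose $0<\sigma\le\eps$ with $2D\sqrt\sigma\le\eps$, and put $\eps_k=4^{-k}\sigma$. We construct $w_k=(t_k,\psi_k,\nu_k)\in\Omega(k)$, sets $V_k$ and integers $i_1<i_2<\cdots$. Start with any $w_0\in\Omega(0)$ and $V_0=H$. At step $k\ge1$, take $w_k$ so close to $w_{k^-}$ that:
\begin{enumerate}[(1)]
\item $t_k$ and $t_{k^-}$ belong to the same sets $V_j$, $j<k$;
\item $|\nu_k(B)-\nu_{k^-}(B)|\le\eps_k$ for $B\in\{V_j,L_{i_j}\}$ and $1\le j<k$;
\item $|(\psi_k-\psi_{k^-})(|Ju|\wedge|Jv|)|\le\eps_k$ for $u,v$ in the unit ball of $F+\spn\{\chi_{V_j}:j<k\}$.
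\end{enumerate}
Condition (3) can be met because the vectors $|Ju|\wedge|Jv|$ form a norm compact set. Infinitely many values of $t_k$ are available, so we may also require $t_k\ne t_j$ and $\nu_j(\{t_k\})<\eps_k$ for $j<k$.

Next choose a clopen set $V_k\ni t_k$ so small that, for every $j<k$, it omits $t_j$, satisfies $\nu_j(V_k)<\eps_k$, and is contained in or disjoint from $V_j$. Finally, choose $i_k$ so large that $\nu_j(L_{i_k})<\eps_k$ for $j\le k$. Put $I=\{i_k:k\ge1\}$.

By (1) and induction, $t_k\in V_j$ if and only if $j\preceq k$. This gives (a). Summing (3) along the branch from $r$ to $r'$ gives (c).

For (b), fix $r$ and $j\ge1$, and let $q$ be the last node $\preceq r$ whose label is at most $j$. Then $\nu_q(L_{i_j})<\eps_j$. If $j\not\preceq r$, then $q<j$, so also $\nu_q(V_j)<\eps_j$. By (2), passing from $q$ to $r$ changes these measures by at most $\sum_{k>j}\eps_k=\eps_j/3$. Hence $\nu_r(B_r)\le\frac83\sum_{j\ge1}\eps_j<\sigma$, and (b) follows from \eqref{eq:Omega}.
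\end{proof}

\section{Main results}\label{sec:main}

\subsection{Isometric copies}
We begin with real scalars. Given two functions, we follow a branch until one of them becomes large, and then append a second branch with a small weight. Along the second branch the first function stays large on a fixed set. Summation by parts shows that the other function cannot remain small there.

\begin{prop}\label{prop:realcase}
Let $L$ be $\Delta$ or a countable admissible space, and let $J$ be an isometry of $C(L)$ into a real Banach lattice. There is an isometry $T:C(L)\to C(L)$ such that $JT$ does $10^{12}$-SPR.
\end{prop}

\begin{proof}
Put $\eta=1/60$, $\delta=\eta/16$ and $\eps=10^{-14}$. Take $S$ and $R$ from Lemma \ref{lem:model}, and label $S$ by $0,1,2,\dots$.

\emph{Step 1: the isometry.} Let $G$ be the tree obtained by adding to $S$ a node $(s,u)$ for every pair of labels $1\le s\le u$. The parent of $(s,u)$ is $(s,u^-)$ if $u^-\ge s$, and $s$ otherwise. In the countable case, the assignment $s\mapsto\gamma+\rho(s)$, $(s,u)\mapsto\rho(u)$ shows that $G$ has height at most $\beta=\gamma\cdot2<\alpha$.

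Take $H$, $L_i$ and $U_0$ from Lemma \ref{lem:split}. Apply Proposition \ref{prop:select} with $F$ the range of $U_0$, and let $U$ be the isometry associated with the resulting set $I$. For $x\in Z_S$ with $\partial x$ finitely supported, define the finite sum
\[
Ax=\frac12\sum_{s\ge1}\partial x(s)\chi_{V_s}+\delta\sum_{1\le s\le u}\partial x(u)\chi_{V_{(s,u)}}.
\]
For $r\in G$, let $A_rx$ be the sum of those terms whose node is $\preceq r$. By (a), every value of $Ax$ or $A_rx$ has the form $\frac12x(s)+\delta(x(u)-x(u'))$. Thus $A$ and $A_r$ extend to contractions on $Z_S$, and their values are supported in $H$. It follows that $T=U+AR$ is an isometry and that $T_r=U_0+A_rR$ is a contraction.

The function $Tf-T_rf$ vanishes outside $B_r$ and has norm at most $2\|f\|$. By (b) and (c), for $f,g$ of norm one,
\begin{equation}\label{eq:transfer}
\psi_{r'}(|JT_rf|\wedge|JT_rg|)\le\ov{JTf}{JTg}+5\eps\qquad(r\preceq r').
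\end{equation}

\emph{Step 2: the branch.} Fix $f,g$ of norm one and put $x=Rf$, $y=Rg$, so that $\|x\|,\|y\|\ge6\eta$. Let $s\geq1$ be the least label with $\max\{|x(s)|,|y(s)|\}\ge2\eta$. By symmetry, assume $|x(s)|\ge2\eta$. Choose $u$ with $|y(u)|\ge4\eta$; then $u\ge s$. Let $u_1\prec\dots\prec u_m=u$ be the nodes $\preceq u$ with label at least $s$. Since $u_1^-<s$,
\begin{equation}\label{eq:tail}
\Bigl|\sum_{i=1}^m\partial y(u_i)\Bigr|=|y(u)-y(u_1^-)|\ge2\eta.
\end{equation}
The nodes $r_0=s$ and $r_i=(s,u_i)$, $1\le i\le m$, are consecutive in $G$.

\emph{Step 3: the overlap.} Let $\Phi$ be the operator \eqref{eq:Phi} associated with $\psi_{r_m}$ and $t_{r_m}$. For $0\le i\le m$ put
\[
b_i=\Phi\chi_{V_{r_i}},\qquad a_i=\Phi T_{r_i}f,\qquad z_i=\Phi T_{r_i}g.
\]
Then $b_i\ge0$, $\int b_i=1$ and $\int|a_0|\ge|x(s)|/2\ge\eta$. The functions in the range of $T_r$ are constant on $V_r$, and $\|T_{r_i}f-T_{r_0}f\|\le2\delta$. So Lemma \ref{lem:real} gives
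\begin{equation}\label{eq:four}
|a_0|\le2b_i,\quad|a_i-a_0|\le4\delta b_m,\quad|z_i|\le2b_m,\quad\sum_{i<m}|b_i-b_{i+1}|\le b_m.
\end{equation}

Let $Y=\{|a_0|\ge\eta b_m/2\}$, $q_i=\int_Yb_i$ and $p_i=\int_Yz_i$. The integral of $|a_0|$ outside $Y$ is at most $\eta/2$, so $\int_Y|a_0|\ge\eta/2$. By \eqref{eq:four}, $q_i\ge\eta/4$ and $\sum_{i<m}|q_i-q_{i+1}|\le1$. Moreover, $p_i-p_{i-1}=\delta\,\partial y(u_i)q_i$. Using \eqref{eq:tail} and summing by parts,
\[
\frac{\eta^2}8\le\Bigl|\sum_{i=1}^m\frac{p_i-p_{i-1}}{q_i}\Bigr|
\le\max_i|p_i|\Bigl(\frac1{q_1}+\frac1{q_m}+\sum_{i=1}^{m-1}\frac{|q_i-q_{i+1}|}{q_iq_{i+1}}\Bigr)
\le\frac{17}{\eta^2}\max_i|p_i|.
\]
Fix $i$ with $|p_i|\ge\eta^4/136$. On $Y$, \eqref{eq:four} gives $|a_i|\ge\eta b_m/4\ge\eta|z_i|/8$. Hence
\[
\psi_{r_m}(|JT_{r_i}f|\wedge|JT_{r_i}g|)\ge\int|a_i|\wedge|z_i|\ge\frac\eta8|p_i|\ge\frac{\eta^5}{1088}.
\]
By \eqref{eq:transfer}, the range $E$ of $JT$ satisfies $c(E)\ge\eta^5/1088-5\eps>10^{-12}$.
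\end{proof}

We can now answer the first part of the Main Question.

\begin{theorem}\label{thm:A}
Let $L$ be admissible, $X$ a real or complex Banach lattice, and $J:C(L)\to X$ an isometry. There is an isometry $T:C(L)\to C(L)$ such that $JT$ does $C$-SPR, where $C$ is an absolute constant. One can take $C=10^{12}$ in general, and $C=120$ if $X$ is complex or is a $C(K)$-space.
\end{theorem}

\begin{proof}
If $L$ is countable or $L=\Delta$, use Propositions \ref{prop:complex} and \ref{prop:self} for the constant $120$, and Proposition \ref{prop:realcase} in the remaining case. An arbitrary uncountable $L$ contains $\Delta$ and is a continuous image of it. This gives isometries $J_1:C(\Delta)\to C(L)$, by Borsuk's extension theorem \cite{Sem}, and $J_2:C(L)\to C(\Delta)$. Choose $T_0$ for the isometry $JJ_1$, and put $T=J_1T_0J_2$.
\end{proof}

\begin{corr}
Let $3\le\alpha<\omega$. Every Banach lattice containing $C[1,\omega^\alpha]$ isometrically contains an isometric copy doing SPR with an absolute constant. If $K^{(\alpha)}\ne\varnothing$, then $C(K)$ contains one doing $120$-SPR, over either field.
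\end{corr}

\subsection{Distorted copies}
For $t\in[1,\omega^n)$ of rank $k$, let $\ell(t)$ be the least ordinal above $t$ of the form $\omega^{k+1}\cdot\beta$. It has rank $k+1$. As in \cite[Lemma 4.1]{GH}, the family $(f(t)-f(\ell(t)))_t$ belongs to $c_0$ for each $f\in C[1,\omega^n]$. Adding the coordinate $f(\omega^n)$ and dividing by $4$, we get an operator
\begin{equation}\label{eq:R}
R:C[1,\omega^n]\to c_0,\qquad\frac{\|f\|}{4n+4}\le\|Rf\|\le\frac{\|f\|}2.
\end{equation}
The alternating function in the next proof is the usual test function for lower bounds on Banach--Mazur distances between such spaces; compare \cite{CG}. Here it forces two levels of a tree to overlap.

\begin{theorem}\label{thm:B}
Let $2\le n<\omega$, and let $J$ be an embedding of $C[1,\omega^n]$ into a real or complex Banach lattice, with distortion $D$.
\begin{enumerate}[(i)]
\item If $D<2n-3$, there is an isometry $T$ of $C[1,\omega^n]$ into itself such that $JT$ does SPR.
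\item If $D<2n-1$, there is an embedding $T$ of $C[1,\omega^n]$ into itself such that $JT$ does SPR.
\end{enumerate}
The SPR constants depend only on $n$ and $D$.
\end{theorem}

\begin{proof}
Let $L=[1,\omega^n]$. In case (i), put $m=n-1$ and apply Lemma \ref{lem:split} with $\beta=m$. In case (ii), put $m=n$, $H=L$, $L_i=\varnothing$ and $U=U_0=0$. In both cases $1\le D<2m-1$, so $m\ge2$. Set
\[
\tau=\frac{2m-1-D}{2m^2},\qquad C_0=\frac{8D(4n+4)^2}{\tau^2},\qquad\eps=\frac1{10C_0}.
\]
Let $G$ be the tree of subsets of $\N$ with at most $m$ elements, in which the parent map deletes the maximum. Write $r|k$ for the set of the first $k$ elements of $r$. Apply Proposition \ref{prop:select} with $F$ the range of $U_0$. In case (i), let $U$ be the isometry associated with $I$.

\emph{Step 1: two levels overlap.} For $|r|=m$ and $p=(v,\lambda)\in P=B_F\times B_{\ell_\infty^m}$, put $J_rp=J(v+\sum_k\lambda_k\chi_{V_{r|k}})$. The functions
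\[
\Psi_r(p,p')=\psi_r\bigl(\bigl||J_rp|-|J_rp'|\bigr|\bigr)
\]
are uniformly bounded and uniformly Lipschitz on the compact set $P\times P$. By the Arzel\`a--Ascoli theorem, they fall into finitely many classes of diameter at most $\eps$. Ramsey's theorem gives an infinite $N\subseteq\N$ such that $\|\Psi_r-\Psi_{r'}\|_\infty\le\eps$ for all $m$-element subsets $r,r'$ of $N$.

Fix one such subset $r^*$, and put $\iota=\iota_{\psi_{r^*}}$ and $b_k=\iota J\chi_{V_{r^*|k}}$. Since $\psi_{r^*}$ dominates $t_{r^*}$, we have $1\le\|b_k\|_1\le D$. The function $\chi_{V_{r^*|1}}+2\sum_{k=2}^m(-1)^{k-1}\chi_{V_{r^*|k}}$ has norm one, so $\|b_1-2b_2+2b_3-\cdots\|_1\le D$. For any scalars $\lambda_k$, isolating the largest one shows that
\[
\sum_k|\lambda_k|\le\Bigl|\sum_k\lambda_k\Bigr|+2\sum_{k<l}|\lambda_k|\wedge|\lambda_l|.
\]
Integrating, we get $2m-1\le D+4\sum_{k<l}\int|b_k|\wedge|b_l|$. We may therefore fix $k<l$ with
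\begin{equation}\label{eq:tau}
\int|b_k|\wedge|b_l|\ge\tau.
\end{equation}

\emph{Step 2: the operator.} Let $N_0$ consist of the $m$-th, $2m$-th, $3m$-th, \dots\ elements of $N$. For $x\in c_0$, define a null sequence $(c_j(x))_{j\in N}$ as follows. It vanishes off $N_0$. Along $N_0$ it lists the block $(\zeta x_1)_{\zeta\in\Theta}$ twice, then the block $(\zeta x_2)_{\zeta\in\Theta}$ twice, and so on. Put
\[
Ax=\sum_{r\subseteq N,\ |r|\in\{k,l\}}c_{\max r}(x)\chi_{V_r}.
\]
The sets on each level are disjoint, and only finitely many $r$ have a given maximum. So the sum converges and $\|A\|\le2$. With $R$ from \eqref{eq:R}, the operator $T=U+AR$ is a contraction, and it is an isometry in case (i).

\emph{Step 3: stability.} Let $\max\{\|f\|,\|g\|\}=1$, and put
\[
x=Rf,\quad y=Rg,\quad w=\iota JU_0f,\quad w'=\iota JU_0g,\quad e=\md{JTf}{JTg}.
\]
Let $i\le j$ and $\zeta,\zeta'\in\Theta$. By the repetition of the blocks and the spacing of $N_0$, there is an $m$-element set $r\subseteq N$ such that $c_{\max(r|k)}(z)=\zeta z_i$ and $c_{\max(r|l)}(z)=\zeta'z_j$ for all $z\in c_0$. The function
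\[
Tf-\bigl(U_0f+\zeta x_i\chi_{V_{r|k}}+\zeta'x_j\chi_{V_{r|l}}\bigr)
\]
has norm at most $2$ and vanishes outside $B_r$, and likewise for $g$. Using (b), and then replacing $\Psi_r$ by $\Psi_{r^*}$, we obtain
\begin{equation}\label{eq:meas}
\int\bigl||w+\zeta x_ib_k+\zeta'x_jb_l|-|w'+\zeta y_ib_k+\zeta'y_jb_l|\bigr|\le e+5\eps.
\end{equation}

We now eliminate $w$ and $w'$. For scalars $a,p,q$, the mean of $\bar\zeta\zeta'|a+\zeta p+\zeta'q|^2$ over $\Theta^2$ equals $p\bar q$ in the complex case and $2pq$ in the real case. The sum of the two moduli in \eqref{eq:meas} is at most $\Sigma=|w|+|w'|+|b_k|+|b_l|$. Thus $|x_i\bar x_j-y_i\bar y_j||b_kb_l|$ is pointwise at most $\Sigma$ times the mean of the integrand in \eqref{eq:meas}. Consequently
\[
|x_i\bar x_j-y_i\bar y_j|\int_{\{\Sigma>0\}}\frac{|b_kb_l|}\Sigma\le e+5\eps.
\]
Since $\int\Sigma\le4D$, the Cauchy--Schwarz inequality and \eqref{eq:tau} show that the integral is at least $\tau^2/(4D)$. By conjugation, the bound also holds for $i>j$. Now \eqref{eq:lift} and \eqref{eq:R} give
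\[
d(f,g)\le2(4n+4)^2\sup_{i,j}|x_i\bar x_j-y_i\bar y_j|\le C_0(e+5\eps)=C_0e+\tfrac12.
\]
By Lemma \ref{lem:error}, $d(f,g)\le5C_0\md{JTf}{JTg}$ for all $f,g$. Taking $g=0$ shows that $T$ is an embedding. As $\|JT\|\le D$, the operator $JT$ does $5C_0D$-SPR.
\end{proof}

If the domain has enough derivatives, no restriction on the distortion is needed.

\begin{theorem}\label{thm:C}
Let $1\le\alpha<\omega_1$, and let $J$ be an embedding of $C[1,\omega^{\alpha\cdot\omega}]$ into a real or complex Banach lattice, with distortion $D$. There is an isometry $T:C[1,\omega^\alpha]\to C[1,\omega^{\alpha\cdot\omega}]$ such that $JT$ does $60D$-SPR.
\end{theorem}

\begin{proof}
Take $H=L=[1,\omega^{\alpha\cdot\omega}]$, $\beta=\alpha\cdot3$ and $\sigma=(192D)^{-2}$. By Lemma \ref{lem:der}(i), the numbers
\[
a_k=\inf\{\nu(\{t\}):(t,\psi,\nu)\in\Omega_{\beta\cdot k}\},\qquad k\in\N,
\]
form a nondecreasing sequence in $[0,1]$. Fix $k$ with $a_{k+1}<a_k+\sigma$. There are $(t_0,\psi_0,\nu_0)\in\Omega_{\beta\cdot k+\beta}$ and a clopen set $V\ni t_0$ with $\nu_0(V)<a_k+\sigma$. Consider the open set
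\[
W=\{(t,\psi,\nu)\in\Omega:t\in V,\ \nu(V)<a_k+\sigma\}.
\]
By Lemma \ref{lem:der}(ii), the set $M=\overline{\pi(W\cap\Omega_{\beta\cdot k})}\subseteq V$ has rank at least $\beta$.

Let $(t,\psi,\nu)\in W\cap\Omega_{\beta\cdot k}$, so that $\nu(V\setminus\{t\})<\sigma$. If $u$ is supported in $V$ and $\|u\|\le1$, then \eqref{eq:Omega} gives $\psi(|Ju-u(t)J\chi_V|)\le4D\sqrt\sigma$. Since $\psi(|J\chi_V|)\ge1$, any two such functions $u,v$ satisfy
\[
\bigl||u(t)|-|v(t)|\bigr|\le\md{Ju}{Jv}+8D\sqrt\sigma.
\]
By continuity, this holds for all $t\in M$.

The space $M_0=[1,\omega^\alpha]\times[1,\omega^\alpha]\times\Theta$ has rank at most $\alpha\oplus\alpha<\beta$, so we may regard it as a subset of $M$. Borsuk's theorem gives a norm-one linear extension operator from $C(M_0)$ to the functions supported in $V$. Let $T$ be its composition with $Q$. For $\|f\|,\|g\|\le1$, Lemma \ref{lem:Q} yields
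\[
d(f,g)\le12\md{JTf}{JTg}+96D\sqrt\sigma=12\md{JTf}{JTg}+\tfrac12.
\]
Lemma \ref{lem:error} completes the proof.
\end{proof}

\subsection{Optimality}
We use the following consequence of the Bessaga--Pe\l czy\'nski theory \cite{BP,Ros}: if $\kappa=\omega^\xi$ is countable, then $C[1,\omega^\kappa]$ does not embed into $C(N)$ for any countable compact $N$ with $N^{(\kappa)}=\varnothing$.

\begin{lemma}\label{lem:obstruct}
Let $\kappa=\omega^\xi<\omega_1$, let $K$ be countable and compact, and let $E\subseteq C(K)$ be a subspace containing an isomorphic copy of $C[1,\omega^\kappa]$. Suppose that for every $c>0$ there is a closed set $M\subseteq K$ with $M^{(\kappa\cdot2)}=\varnothing$ such that $|f|\le c\|f\|$ outside $M$ for all $f\in E$. Then $E$ fails SPR.
\end{lemma}

\begin{proof}
Fix $c$ and $M$. Restriction to $M^{(\kappa)}$ is not bounded below on $E$, so some $f\in E$ of norm one has $|f|<c$ there. The compact set $N=M\cap\{|f|\ge c\}$ then has $N^{(\kappa)}=\varnothing$. So some $g\in E$ of norm one has $|g|<c$ on $N$. Hence $\ov fg\le c$.
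\end{proof}

The next lemma isolates the idea of \cite[Proposition 4.7]{GH}.

\begin{lemma}\label{lem:top}
Let $L$ be countable of rank $\alpha$, $T:C(L)\to C(L)$ an isometry, $V\subseteq L\setminus L^{(\alpha)}$ clopen, and $c>0$. There is a closed set $M\subseteq L\setminus L^{(\alpha)}$ such that $|Tf|\le c\|f\|$ outside $M$ for all $f$ supported in $V$.
\end{lemma}

\begin{proof}
Let $p:K_0\to L$ be given by Holszty\'nski's theorem. As for any continuous surjection of compact spaces, $p(K_0^{(\alpha)})\supseteq L^{(\alpha)}$. Since $K_0^{(\alpha)}$ is contained in the finite set $L^{(\alpha)}$, the two sets coincide and $p$ permutes their points. So $h=T\chi_{L\setminus V}$ has modulus one on $L^{(\alpha)}$.

If $f$ is supported in $V$ and $\|f\|\le1$, then $\|h+\lambda Tf\|\le1$ for all unimodular $\lambda$. This means $|h|+|Tf|\le1$. Take $M=\{|h|\le1-c\}$.
\end{proof}

\begin{prop}\label{prop:sharp}
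The following hold over either field.
\begin{enumerate}[(i)]
\item Theorem \ref{thm:A} fails for every infinite compact metric space that is not admissible, even if the constant may depend on the space.
\item For every $n\ge2$, part (i) of Theorem \ref{thm:B} fails for $D=2n-3$, and part (ii) fails for $D=2n-1$.
\item In Theorem \ref{thm:C}, $\alpha\cdot\omega$ cannot be replaced by a smaller ordinal.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Such a space $L$ has rank $\alpha$ with $\kappa\le\alpha\le\kappa\cdot2$ for some $\kappa=\omega^\xi$. Let $J$ be the identity of $C(L)$ and $T$ any isometry. If $\alpha<\kappa\cdot2$, apply Lemma \ref{lem:obstruct} to the range of $T$, with $M=L$. If $\alpha=\kappa\cdot2$, take a clopen copy $V$ of $[1,\omega^\kappa]$ in $L$. By Lemmas \ref{lem:top} and \ref{lem:obstruct}, $T(C(V))$ fails SPR.

(ii) Let $L=[1,\omega^n]$ and $m\in\{n-2,n-1\}$, and give $N=L\setminus L^{(m)}$ the discrete topology. For $t\in L$, let $k(t)\le m$ be the least $k\geq 0$ with $\ell^k(t)\in L^{(m)}$. Equip $X=C(L^{(m)})\oplus c_0(N)$ with the lattice norm
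\[
\|(g,x)\|=\sup_{t\in L}\Bigl(|g(\ell^{k(t)}(t))|+\sum_{0\le k<k(t)}|x(\ell^k(t))|\Bigr),
\]
and put $Jf=\bigl(f|_{L^{(m)}},(f(t)-f(\ell(t)))_{t\in N}\bigr)$. Telescoping gives $\|f\|\le\|Jf\|$, and clearly $\|Jf\|\le(2m+1)\|f\|$. Up to an equivalent lattice norm, which does not affect SPR, $X$ is a sublattice of $C(K)$ for $K=L^{(m)}\sqcup(N\cup\{\infty\})$.

If $m=n-1$, then $K''=\varnothing$. By Lemma \ref{lem:obstruct} with $\kappa=1$, no isomorphic copy of $C(L)$ in $X$ does SPR.

If $m=n-2$, then $K''=\{\omega^n\}$. Let $T$ be an isometry of $C(L)$ into itself and $V=[1,\omega]$. Given $c>0$, take $M$ from Lemma \ref{lem:top}. The closed set $(M\cap L^{(m)})\cup N\cup\{\infty\}$ has empty second derivative. Outside it, $|JTf|\le c\|f\|\le c(m+1)\|JTf\|_\infty$ for $f\in C(V)$. By Lemma \ref{lem:obstruct}, $JT$ fails SPR. In both cases, Theorem \ref{thm:B} shows that the distortion of $J$ is exactly $2m+1$.

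(iii) Let $\kappa=\omega^\xi\le\alpha<\omega^{\xi+1}=\alpha\cdot\omega$. By \cite{BP}, the lattice $C[1,\omega^\kappa]$ contains an isomorphic copy of $C[1,\omega^\beta]$ for every $\beta<\alpha\cdot\omega$. By Lemma \ref{lem:obstruct}, it contains no copy of $C[1,\omega^\alpha]$ doing SPR.
\end{proof}

\subsection{Open questions}
Over the complex field, Proposition \ref{prop:complex} transfers every SPR subspace of $C(L)$ to $X$. Our real argument uses a subspace built for the purpose.

\begin{question}
Let $L$ be countably infinite, and let $X$ be a real Banach lattice containing $C(L)$ isometrically. Is every SPR subspace of $C(L)$ isometric to an SPR subspace of $X$?
\end{question}

The proof of Theorem \ref{thm:B} applies Ramsey's theorem on a tree of finite height, so it does not cover infinite ordinals.

\begin{question}
If $\alpha$ is infinite and $[1,\omega^\alpha]$ is admissible, what is the optimal bound on the distortion in the analogue of Theorem \ref{thm:B}(i)?
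\end{question}

\end{document}
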